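# Example-Free Learning of All Context-Free Languages with Prefix Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A parser that reports where an input went wrong can answer *prefix queries*: it tells us whether a string is valid, can still be completed, or cannot be completed. Fernando, Rubin and Gopinath used these queries to learn deterministic finite automata without any examples, drawing test inputs from a fuzzer that is itself guided by the parser. They left open the extension to context-free grammars, and their evidence for high precision and recall was experimental.

In this work, we prove that every context-free language can be learned in this setting in quasi-polynomial time. The grammar may be ambiguous, and the learner receives no examples, counterexamples or structural information. For a grammar with $s$ variables over an alphabet $A$, and inputs of length at most $N$, the learner runs in time $(sN|A|/\varepsilon)^{O(\log^3N)}$. It outputs a circuit that agrees with the parser throughout an entire fuzzing run with probability at least $1-\varepsilon$. The result extends to binary multiple context-free grammars of fixed fan-out. We derive guarantees on precision, recall and F1-score. We also show that, under a cryptographic assumption, no such learner exists for intersections of two deterministic context-free languages.

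## 1 Introduction

Language learning is used in software security to recover the input format of a program whose source code is unavailable. Most methods need a corpus of valid inputs. Some extra information is unavoidable: a learner that only observes acceptance or rejection may need exponentially many attempts to find a single valid string.

Error messages can supply this information. Suppose that we have a blackbox parser for an unknown dialect of JSON. Starting from the empty string, we try random symbols until the parser reports that our input is merely incomplete. We keep that symbol and repeat. This is the strategy of bFuzzer [10]. Fernando, Rubin and Gopinath [8] combined it with their algorithm PL\* to obtain a learner that needs nothing except the parser.

PL\* produces a deterministic finite automaton (DFA). The parsers that motivate it, however, recognise context-free languages, and a small grammar can require an exponentially large DFA even at bounded input length. The extension to context-free grammars is posed as future work in [8].

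**Contributions.** We give an algorithm, SPLICE, that learns every context-free language from prefix queries alone in quasi-polynomial time (Theorem 5.1). Accuracy is measured on the runs of the prefix-guided fuzzer. The hypothesis can replace the parser during fuzzing, so it generates inputs as well as recognising them. To our knowledge, no earlier example-free learner with a subexponential guarantee has been published for this class.

The proof rests on a property of the fuzzer: *enlarging a language can only lower the probability of a run that was already possible.* Consequently, on any set of valid prefixes whose parts can be exchanged freely, the fuzzer's distribution lies below a product distribution (Lemma 5.4). This holds even when the distribution as a whole is far from a product. It lets us learn a language from smaller instances in which part of the input is held fixed.

We also prove an F1 guarantee in the counting sense of [8]. It depends on how evenly the fuzzer reaches the valid strings, and we show that some such dependence is necessary (Theorems 6.3 and 6.4).

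Section 2 introduces our terminology, Section 3 states the problem, and Section 4 reviews earlier work. Section 5 presents and analyses SPLICE. Section 6 evaluates its precision and recall, and Section 7 discusses its limits.

## 2 Background

### 2.1 Languages and the Prefix Query

Let $A$ be a finite alphabet and $L\subseteq A^*$ the target language. We write $\mathrm{Prefix}(L)$ for the set of prefixes of strings in $L$. Logarithms are to base 2.

A *prefix query* on $u$ returns **MEMBER** if $u\in L$, **LIVE-PREF** if $u\in\mathrm{Prefix}(L)\setminus L$, and **DEAD-PREF** otherwise [8]. It is convenient to group these answers using an end marker $\dashv\ \notin A$.

**Definition 2.1 (Mask).** The *mask* of $u\in A^*$ is
$$\mathrm{Next}(u)=\{e\in A\cup\{\dashv\} : ue\in\mathrm{Prefix}(L\dashv)\}.$$

A mask can be computed with $|A|+1$ prefix queries. A *mask function* is any map $H$ from strings of length at most $N$ to subsets of $A\cup\{\dashv\}$.

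### 2.2 Grammars

We use a definition that covers both context-free and binary multiple context-free grammars [23].

**Definition 2.2 (Grammar of Fan-Out $f$).** Each variable derives tuples of strings, of a fixed arity at most $f$. The start variable has arity one. A rule does one of the following:

- it produces a constant tuple containing at most one terminal; or
- it forms a tuple by concatenating the components of one or two derived tuples, using each component exactly once.

A context-free grammar (CFG) in Chomsky normal form has fan-out 1, and every CFG can be put in this form with polynomial growth. Fan-out 2 also allows languages such as $\{ww : w\in A^*\}$.

### 2.3 The Prefix-Guided Walk

Give each symbol a known positive integer weight $\omega(a)$. Write $\omega(S)=\sum_{a\in S}\omega(a)$ and $W=\omega(A)$.

**Definition 2.3 (Walk).** The *walk* of a mask function $H$ starts at the empty string. At a string $u$, let $S=H(u)\cap A$. The walk halts if $|u|=N$ or $S=\varnothing$. Otherwise it appends $a\in S$ with probability $\omega(a)/\omega(S)$. The *true walk* is the walk of $\mathrm{Next}$.

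With unit weights, a step amounts to trying symbols in random order until one is not dead. The positive sampler of [8, Algorithm 7] makes these steps and stops at the first sufficiently long member. It may also retract a symbol on meeting a member that is too short; we do not model that extra rule.

### 2.4 Tools

We use two published results.

**Bounded differences** [19]. Let $Z$ be a function of $k$ independent random variables. Suppose that changing one variable changes $Z$ by at most $b$. Then
$$\Pr[|Z-\mathbb EZ|>t]\le 2\exp(-2t^2/(kb^2)).$$

**Cut-norm approximation** [1]. There are a rational constant $c_0\in(0,1]$ and a deterministic polynomial-time algorithm with the following property. Given a rational matrix $(g_{ij})$, it finds a row set $R$ and a column set $V$ such that
$$\Big|\sum_{i\in R,\,j\in V}g_{ij}\Big|\ \ge\ c_0\max_{R',V'}\Big|\sum_{i\in R',\,j\in V'}g_{ij}\Big|.$$

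## 3 Problem Statement

The learner is given $A$, $\omega$, a length bound $N\ge2$, a bound $s$ on the number of variables, and parameters $\varepsilon,\delta\in(0,1/2)$. Its only access to $L$ is through prefix queries. With probability at least $1-\delta$, it must produce the following object.

**Definition 3.1 (Clone).** An *$\varepsilon$-clone* is a Boolean circuit, with no oracle access, computing a mask function $H$ such that
$$\Pr[\text{the true walk visits some }u\text{ with }H(u)\ne\mathrm{Next}(u)]\le\varepsilon .$$

A single wrong answer, about any next symbol at any step, counts as failure of the whole run. In particular, a sparse language cannot be cloned by rejecting everything.

## 4 Related Work

### 4.1 Learning Finite Automata

L\* learns DFAs from membership and equivalence queries [2]. PL\* uses prefix queries instead of membership queries, and can replace equivalence queries by sampling [8]. Bhattamishra, Blunsom and Kanade [6] show that passively observed examples, even when annotated with their masks, do not make DFAs efficiently learnable under cryptographic assumptions.

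### 4.2 Learning Grammars

Polynomial-time algorithms are known for subclasses of the context-free languages. These include simple deterministic languages [11], congruential languages [7], and deterministic one-counter languages [18]. All three use forms of equivalence query. GLADE [5] and ARVADA [15] start from valid inputs and have no accuracy guarantee for general CFGs.

Some restriction on the distribution is necessary. Distribution-free learning of CFGs with membership queries is cryptographically hard [3]. Prefix queries do not avoid this barrier: for a new symbol $\#$, prefix queries to $L\cup A^*\#$ can be answered using membership queries to $L$. Similar padding appears in [6].

### 4.3 Learning Distributions with Queries

The result closest to our cloning guarantee is that of Liu and Moitra [17]. They learn any distribution on strings from conditional samples, in time polynomial in its rank between prefixes and suffixes. For the walk of a small CFG, this rank can be exponential, as it is for palindromes.

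| Work | Target | Information used |
|---|---|---|
| PL\* with sampling [8] | DFAs | Prefix queries |
| [7, 11, 18] | Subclasses of CFGs | Membership and equivalence queries |
| Liu and Moitra [17] | Low-rank distributions | Conditional samples |
| SPLICE | All CFGs; grammars of fixed fan-out | Prefix queries |

### 4.4 Techniques We Build On

Exchanging balanced subtrees is the idea behind the interchange lemma [21]. Building a matrix approximation from correlated rectangles follows Frieze and Kannan [9]. Boosting a query-based weak learner follows Jackson [12], and the use of unequal costs for the two error types follows reliable learning [13]. Our generalisation argument is sample compression [16]. The estimator in Section 6 is a truncated form of Knuth's estimator [14].

## 5 Method

Our main result is the following.

**Theorem 5.1.** *Fix $f\ge1$. Suppose that $L$ has a grammar of fan-out $f$ with at most $s$ variables. Using only prefix queries, SPLICE outputs an $\varepsilon$-clone with probability at least $1-\delta$. Its running time, and hence its number of queries and output size, is*
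$$\left(\frac{sN|A|\log(2W)\log(1/\delta)}{\varepsilon}\right)^{O(\log^3N)}.$$

### 5.1 Overview

To predict a mask, we divide the current string into two parts, $x$ and $y$. We splice each part with stored fragments of other strings and ask how the parser would respond. Each spliced string has at most two thirds as many variable positions, so recursively constructed clones can supply these responses.

There are two difficulties. First, the walk can correlate $x$ and $y$ strongly, and it is not clear that spliced strings tell us anything. Section 5.3 addresses this.

Second, the recursive clones make mistakes. If error $\zeta$ required recursive error $\zeta^2$, then $\Theta(\log N)$ levels would destroy the time bound. We need recursive error $\zeta/B^{O(1)}$, where $B$ stays fixed throughout the recursion. We obtain this by working in phases, each concentrating on the strings that earlier phases missed.

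### 5.2 Templates and Traces

A *template* is a string $\tau$ over $A\cup\{*\}$ of length at most $N$. Its *free positions* are those containing $*$. A string *matches* $\tau$ if it is obtained by filling these positions with symbols of $A$.

The *$\tau$-walk* of $H$ follows Definition 2.3 with two changes. It halts at length $|\tau|$, and at a fixed position $j$ it uses $S=H(u)\cap\{\tau_j\}$. A *$(\tau,\zeta)$-clone* is defined as in Definition 3.1, using the true $\tau$-walk and error $\zeta$.

For $w$ matching $\tau$, let $P^H_\tau(w)$ be the probability of reaching $w$. We omit $H$ when it is $\mathrm{Next}$. If $J$ is the set of free positions, then
$$P^H_\tau(w)=\prod_{j\in J}\frac{\omega(w_j)}{\omega(H(w_{<j})\cap A)}\tag{1}$$
when $w_j\in H(w_{<j})$ for every position $j$. Otherwise $P^H_\tau(w)=0$.

The *$H$-trace* of $w$ lists the values of $H$ on all prefixes of $w$, including $w$ itself. The string and its trace determine $P^H_\tau(w)$.

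**Lemma 5.2.** *Let $H$ be a $(\tau,\zeta)$-clone. The strings matching $\tau$ whose $H$-trace differs from their true trace have total mass at most $\zeta$ under each of $P_\tau$ and $P_\tau^H$.*

*Proof.* Couple the two walks so that they agree until they visit a string on which the masks differ. This happens with probability at most $\zeta$. Either walk must make such a visit in order to reach a string with an incorrect trace. Finally, reaching different strings of length $|\tau|$ are disjoint events. ∎

### 5.3 The Structure of the Walk

Fix a template $\tau$ with $|J|\ge2$ and a symbol $e\in A\cup\{\dashv\}$. Write $P=P_\tau$. We wish to predict membership in
$$F=\{w\text{ matching }\tau : e\in\mathrm{Next}(w)\}.$$

A *cut* is a set $I\subseteq J$ that is the intersection of $J$ with a union of at most $f$ intervals and satisfies $|J|/3<|I|\le2|J|/3$. Given a cut, we write a matching string as $w=(x,y)$, where $x\in A^I$ and $y\in A^{J\setminus I}$. A *rectangle* is a set of the form $X\times Y$.

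Put $n=s(N+2)^{2f}$. There are at most $n$ cuts, and the learner can list them.

**Lemma 5.3.** *$F$ is a union of at most $n$ rectangles, each with its own cut.*

*Proof.* Let $i=|\tau|$. For each $w\in F$, choose $z\in L$ such that $we$ is a prefix of $z\dashv$, together with a derivation tree for $z$. Weight each node by the number of positions of $J$ that it derives. Descend from the root through heaviest children until the weight is at most $2|J|/3$. This must happen, because leaves have weight at most one. The node reached has weight greater than $|J|/3$.

Suppose that its $h$th component occupies positions $b_h+1,\dots,c_h$ of $z$. Define the *type* of $w$ to be the node's variable together with the numbers $\min(b_h,i+1)$ and $\min(c_h,i+1)$ for all $h$. There are at most $n$ types. Each determines a cut, namely the positions of $J$ derived by the node.

Let $(x,y)$ and $(x',y')$ have the same type. Replace the chosen subtree for the first string by the chosen subtree for the second. This produces some $z''\in L$.

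Consider the replaced components from left to right. Those ending by position $i$ keep their endpoints. The first remaining component, if there is one, either starts beyond position $i+1$, or starts at the same position in both derivations and reaches position $i+1$ in both. Both derivations agree with $\tau$ at its fixed positions and give $e$ at position $i+1$. Hence $z''\dashv$ begins with $(x',y)e$, and $(x',y)\in F$.

For each type, let $X$ and $Y$ collect the two parts of the strings of that type. We have shown that $X\times Y\subseteq F$, and these rectangles cover $F$. ∎

Let $\tau[y]$ be the template obtained by filling in $y$, and define $\tau[x]$ similarly. Each has at most $2|J|/3$ free positions. Set
$$P_1(x,y)=P_{\tau[y]}(x,y),\qquad P_2(x,y)=P_{\tau[x]}(x,y).$$
By (1), $P=P_1P_2$. Both factors may depend on both $x$ and $y$. The next lemma controls this dependence.

**Lemma 5.4 (Domination).** *Let $X\times Y\subseteq\mathrm{Prefix}(L)$ be a non-empty rectangle. There are probability distributions $p$ on $X$ and $q$ on $Y$ such that, throughout $X\times Y$,*
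$$P_1(x,y)\le p(x)\qquad\text{and}\qquad P_2(x,y)\le q(y).$$

*Proof.* For $x\in X$ and $j\in I$, let $S_j(x)$ be the set of symbols $x'_j$, where $x'\in X$ agrees with $x$ at all earlier positions of $I$. Define
$$p(x)=\prod_{j\in I}\frac{\omega(x_j)}{\omega(S_j(x))}.$$
This is the distribution of a walk down the prefix tree of $X$, so it sums to one.

Fix $w=(x,y)\in X\times Y$. For each $x'$ in the definition of $S_j(x)$, the string $(x',y)$ lies in $\mathrm{Prefix}(L)$ and begins with $w_{<j}$. Thus $S_j(x)\subseteq\mathrm{Next}(w_{<j})\cap A$. Comparing with (1) factor by factor gives $P_1(x,y)\le p(x)$. The proof for $q$ is identical. ∎

We now group strings by the sizes of their two factors. Put $\Lambda=\lceil N\log W\rceil$. A *class* is a triple $c=(I,\ell_1,\ell_2)$, where $I$ is a cut and $\ell_1,\ell_2\in\{1,2^{-1},\dots,2^{-\Lambda}\}$. Its strings are
$$E_c=\{w : \ell_1/2<P_1(w)\le\ell_1,\ \ \ell_2/2<P_2(w)\le\ell_2\}.$$
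There are at most $m=n(\Lambda+1)^2$ classes.

**Definition 5.5 (Tile).** A *tile* of class $c$ is a set $(X\times Y)\cap E_c$, where the rectangle uses the cut of $c$ and
$$X\times Y\subseteq F,\qquad |X|\le2/\ell_1,\qquad |Y|\le2/\ell_2 .$$

**Lemma 5.6.** *$F$ is a union of at most $m$ tiles.*

*Proof.* On $F$, both factors are at least $W^{-N}$. So, for each cut, every string of $F$ belongs to some class. Take a rectangle from Lemma 5.3 and a pair $\ell_1,\ell_2$. By Lemma 5.4, its strings in $E_c$ satisfy $p(x)>\ell_1/2$ and $q(y)>\ell_2/2$. There are at most $2/\ell_1$ such $x$ and $2/\ell_2$ such $y$. Restricting the rectangle to them gives a tile. ∎

The learner can list the classes, but it does not know the tiles. Tiles appear only in the analysis.

### 5.4 The SPLICE Algorithm

Choose an integer $B$ that is at least
$$27m,\qquad (N+1)(|A|+1),\qquad 1/\varepsilon,\qquad \log(1/\delta),\qquad 240/c_0,$$
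and at least a sufficiently large absolute constant. We can take $B$ polynomial in the base of the bound in Theorem 5.1. Below, *with high probability* means with failure probability at most $2^{-2B}$.

The call SPLICE$(\tau,d)$ constructs a $(\tau,B^{-d})$-clone. The initial call is SPLICE$(*^N,1)$. Within a call, we use
$$\gamma=B^{-2},\qquad \rho=B^{-d-3},\qquad \zeta=B^{-d-8}.$$
These parameters satisfy
$$\zeta\le c_0\gamma^2\rho/240.\tag{2}$$

To *obtain a clone* for a smaller template $\tau'$ means to call SPLICE$(\tau',d+8)$ with fresh randomness. Until Section 5.5, we assume that every such call returns a $(\tau',\zeta)$-clone.

A *trace circuit* takes a string and a proposed trace as input. Unless we say otherwise, it is evaluated on the true trace. A *predictor* is a Boolean trace circuit that does not read the last mask.

**Algorithm 1: SPLICE$(\tau,d)$**

1. For each prefix $\tau'$ of $\tau$ and each $e\in A\cup\{\dashv\}$, construct a predictor $h_{|\tau'|,e}$ as follows.
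   - If $\tau'$ has at most one free position, tabulate the correct answers using prefix queries.
   - Otherwise start with $h=0$ and perform one *phase* for each $\xi=1,B^{-1},\dots,B^{-d-1}$. In a phase, compute $h_c=\mathrm{COVER}(\tau',e,h,\xi,c)$ for every class $c$. Then replace $h$ by $h\vee\bigvee_c h_c$.
2. Return the circuit $H$ that computes masks from left to right. It puts $e$ in $H(u)$ exactly when $h_{|u|,e}$ accepts $u$ together with the masks already computed. If $u$ matches no prefix of $\tau$, it returns $\varnothing$.

We now construct COVER. We use the notation of Section 5.3 for its template and symbol, and fix its class $c=(I,\ell_1,\ell_2)$. Let
$$U=\{w\in F : h(w)=0\},\qquad \lambda=\gamma\xi .$$
We assume that $P(U)\le\xi$; this is the invariant maintained by the phases. Note that $\rho\le\xi$.

#### 5.4.1 Reading Spliced Strings through Clones

Let $G$ be a trace circuit with values in $[-1,1]$. Suppose that it returns zero whenever the supplied trace places its input outside $E_c$. Its *normalised weight* is
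$$g(x,y)=\frac{P(x,y)G(x,y)}{\ell_1\ell_2}\in[-1,1].$$

Given a $(\tau[y],\zeta)$-clone $H$, let $\hat g(x,y)$ be the same expression computed from the $H$-trace. For fixed $y$, this is an oracle-free circuit in $x$, with values in $[-1,1]$.

Wherever $G$ is non-zero, the second probability factor is at most $\ell_2$. Hence
$$\ell_1|g(x,y)|\le P_{\tau[y]}(x,y),\qquad \ell_1|\hat g(x,y)|\le P^H_{\tau[y]}(x,y).\tag{3}$$
The two values agree whenever the traces agree. Lemma 5.2 therefore gives
$$\ell_1\sum_x|\hat g(x,y)-g(x,y)|\le2\zeta.\tag{4}$$
The same statements hold with the two sides exchanged.

#### 5.4.2 Enclosing the Tiles

We first enclose most of the missed part of every tile in one rectangle of controlled size. This prevents clone errors from being summed over too many fragments.

**Lemma 5.7.** *With high probability, we can construct membership circuits for sets $\bar X$ and $\bar Y$ with the following properties.*

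1. *$|\bar X|\le2/(\gamma\ell_1)$ and $|\bar Y|\le2/(\gamma\ell_2)$.*
2. *Every tile $T$ of class $c$ satisfies $P\big((T\cap U)\setminus(\bar X\times\bar Y)\big)\le26\lambda$.*
3. *We have a sampler that returns each $x\in\bar X$ with probability $\lambda^2\ell_1$, and otherwise returns $\bot$. We have a corresponding sampler for $\bar Y$, with probability $\lambda^2\ell_2$.*

*Proof.* We construct $\bar X$; the other side is symmetric. Let $g$ be the normalised weight of the indicator of $U\cap E_c$. Define
$$\deg(y)=\ell_1\sum_xg(x,y)=\sum_xP_1(x,y)\,\frac{P_2(x,y)}{\ell_2}\,\mathbf 1_{U\cap E_c}(x,y).$$
This is the expectation of a $[0,1]$-valued quantity under the true $\tau[y]$-walk, so it can be estimated by sampling.

Run the true $\tau$-walk $k$ times, where $k$ is a sufficiently large polynomial in $B/\lambda$. If run $j$ reaches $(x_j,y_j)\in U\cap E_c$, call $j$ a *seed*. A run gives a seed with second part $y$ with probability $\ell_2\deg(y)$. With high probability there are at most $2\xi k$ seeds.

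For each seed, obtain a clone $H_j$ for $\tau[y_j]$, and let $\hat g_j(x)$ be the value it gives for $g(x,y_j)$. Estimate $\deg(y_j)$ to within $\lambda$ and add $2\lambda$. This gives
$$D_j\in[\deg(y_j)+\lambda,\ \deg(y_j)+3\lambda].$$
Define
$$S(x)=\frac1k\sum_{\text{seeds }j}\frac{\hat g_j(x)}{D_j},\qquad \bar X=\{x:S(x)\ge\lambda\}.$$

*Size.* By (2), $2\zeta\le\lambda$. Thus (4) gives $\ell_1\sum_x\hat g_j(x)\le D_j$. It follows that $\ell_1\sum_xS(x)\le2\xi$, which proves property 1.

*Coverage.* Call $y$ *heavy* if $\deg(y)\ge\lambda$. Put
$$S^\circ(x)=\frac1k\sum_{\substack{\text{seeds }j\\ y_j\text{ heavy}}}\frac{g(x,y_j)}{\deg(y_j)},\qquad
\Delta(x)=\frac1k\sum_{\text{seeds }j}\frac{|\hat g_j(x)-g(x,y_j)|}{D_j}.$$
The quantity $S^\circ(x)$ is an average of $k$ independent terms in $[0,1/\lambda]$, with mean
$$a(x)=\ell_2\sum_{y\text{ heavy}}g(x,y).$$
A union bound over at most $|A|^N$ strings shows that, with high probability, $a(x)\le S^\circ(x)+\lambda$ for every $x$.

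For heavy $y_j$ we have $D_j\le4\deg(y_j)$, so $S^\circ\le4S+4\Delta$. Hence $a(x)\le5\lambda+4\Delta(x)$ for $x\notin\bar X$. Also, by (4) and (2),
$$\ell_1\sum_x\Delta(x)\le\frac{2\xi\cdot2\zeta}{\lambda}=\frac{4\zeta}{\gamma}\le\frac\lambda4 .$$

Let $T=(X\times Y)\cap E_c$ be a tile. The strings of $T\cap U$ whose second part is not heavy have mass at most $|Y|\ell_2\lambda\le2\lambda$. Its remaining strings with $x\notin\bar X$ have mass at most
$$\ell_1\sum_{x\in X\setminus\bar X}a(x)\le10\lambda+\lambda .$$
Each side therefore loses at most $13\lambda$, which proves property 2.

*Sampling.* Choose $j\in\{1,\dots,k\}$ uniformly. If it is a seed, run the $\tau[y_j]$-walk of $H_j$. This produces $x$ with the computable probability
$$Q(x)=\frac1k\sum_{\text{seeds }j}P^{H_j}_{\tau[y_j]}(x,y_j).$$
For $x\in\bar X$, inequality (3) and $D_j\ge\lambda$ give $Q(x)\ge\ell_1\lambda S(x)\ge\lambda^2\ell_1$. Accept such an $x$ with probability $\lambda^2\ell_1/Q(x)$, and return $\bot$ in all other cases. ∎

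#### 5.4.3 Finding a Correlated Product

Put $\Omega=E_c\cap(\bar X\times\bar Y)$ and $\sigma=\gamma\rho/2$. Let $G$ be as in Section 5.4.1, and suppose that it also vanishes outside $\bar X\times\bar Y$. Define
$$\mathrm{cor}(\alpha,\beta)=\sum_{x,y}P(x,y)G(x,y)\alpha(x)\beta(y).$$

**Lemma 5.8.** *There is a procedure that returns oracle-free circuits $\alpha,\beta$ with values in $\{-1,1\}$ and has the following guarantee. If some rectangle satisfies $\mathrm{cor}(\mathbf 1_X,\mathbf 1_Y)\ge\sigma$, then with high probability*
$$\mathrm{cor}(\alpha,\beta)\ge c_0\sigma/2.$$

*Proof.* A random *row* consists of a sample $x$ from Lemma 5.7 and, unless $x=\bot$, a clone for $\tau[x]$. A random *column* consists similarly of $y$ and a clone for $\tau[y]$.

For an independent row and column, let $g$ be the true normalised weight. Let $g_1$ be its value according to the column's clone, and $g_2$ its value according to the row's clone. Set all three to zero if either sample is $\bot$. For any fixed functions $\alpha,\beta$,
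$$\mathbb E[g\,\alpha(x)\beta(y)]=\lambda^4\,\mathrm{cor}(\alpha,\beta).\tag{5}$$

Put $t=c_0\lambda^4\sigma/30$. By (4), Lemma 5.7 and (2),
$$\mathbb E|g-g_1|\le\lambda^4\ell_2|\bar Y|\cdot2\zeta\le4\lambda^4\zeta/\gamma\le t .$$
The same bound holds for $g_2$.

*The procedure.* Draw $k$ rows and $k$ columns independently. Compute their true matrix $(g_{ij})$ using prefix queries, and apply the cut-norm algorithm. Let $v\in\{0,1\}^k$ indicate the column set it returns.

Draw uniform column indices $j_1,\dots,j_r$ and uniform row indices $i_1,\dots,i_r$, all independently. With $\operatorname{sgn}(0)=1$, return
$$\alpha(x)=\operatorname{sgn}\sum_{b=1}^rv_{j_b}\,g_1(x,y_{j_b}),\qquad
\beta(y)=\operatorname{sgn}\sum_{b=1}^r\alpha(x_{i_b})\,g_2(x_{i_b},y).$$
Each term uses the clone stored with the indicated column or row.

Choose $r$ to be a sufficiently large constant times $t^{-2}(B+\log k)$. Choose $k$ to be at least a sufficiently large constant times $t^{-2}r\log k$. Both can be polynomial in $B/t$.

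*Correlation on the sample.* Write $\langle\cdot\rangle$ for the average over the $k^2$ entries. By bounded differences, with high probability,
$$\langle g\mathbf 1_X\mathbf 1_Y\rangle\ge\lambda^4\sigma-t,\qquad
\langle|g-g_1|\rangle\le2t,\qquad \langle|g-g_2|\rangle\le2t .$$
The cut-norm guarantee gives
$$\frac1k\sum_i\Big|\frac1k\sum_jg_{ij}v_j\Big|\ge29t .$$
Replacing $g$ by $g_1$ leaves at least $27t$.

With high probability, for every sampled row, the average of the $r$ terms defining $\alpha$ is within $t$ of the corresponding average over all $k$ columns. Using its sign loses at most $2t$. Thus $\langle g_1\alpha v\rangle\ge25t$, and so $\langle g_2\alpha v\rangle\ge21t$.

The row indices are independent of $\alpha$. The same argument therefore shows that, in every sampled column, $\beta$ loses at most $2t$ compared with the best multiplier in $[-1,1]$. Hence $\langle g_2\alpha\beta\rangle\ge19t$, and $\langle g\alpha\beta\rangle\ge17t$.

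*Generalisation.* The circuits are determined by $2r$ indices, the $r$ bits $v_{j_b}$, and the rows and columns at those indices. Fix any choice of indices and bits, and condition on those rows and columns. The resulting circuits are then fixed, and the other samples remain independent.

The conditional mean of $\langle g\alpha\beta\rangle$ is within $4r/k\le t$ of (5). Changing one remaining sample changes this average by at most $2/k$. A further deviation exceeding $t$ therefore has probability at most $2e^{-kt^2/4}$.

There are at most $(2k^2)^r$ choices of indices and bits. By our choice of $k$, with high probability none has such a deviation. The returned circuits then satisfy
$$\lambda^4\,\mathrm{cor}(\alpha,\beta)\ge15t=c_0\lambda^4\sigma/2 .$$
∎

#### 5.4.4 Covering a Class

We combine these products by gradient descent. Put $\theta=\rho/\xi\le1$ and $\eta=c_0\sigma/4$. Define
$$\varphi(z)=\begin{cases}0&z\le0,\\ z^2/2&0\le z\le1,\\ z-1/2&z\ge1.\end{cases}$$
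For a real-valued score $M(x,y)$, let
$$G_M=\begin{cases}-\varphi'(M)&\text{on }\Omega\setminus F,\\ \theta\,\varphi'(1-M)&\text{on }\Omega\cap U,\\ 0&\text{elsewhere.}\end{cases}$$
This is a trace circuit of the kind required by Lemma 5.8. The last mask determines membership in $F$. The earlier masks, together with our existing circuits, determine $h$ and membership in $\Omega$.

**Algorithm 2: COVER**

1. Construct $\bar X$ and $\bar Y$ by Lemma 5.7. Set $M=0$.
2. Repeat at most $\lfloor\rho/\eta^2\rfloor+1$ times:
   - Apply Lemma 5.8 to $G_M$, obtaining $\alpha,\beta$.
   - Estimate $\mathrm{cor}(\alpha,\beta)$ to within $\eta/2$ by running the true $\tau$-walk.
   - If the estimate is below $3\eta/2$, leave the loop. Otherwise add $\eta\,\alpha(x)\beta(y)$ to $M$.
3. Return the predictor $h_c$ that accepts $w$ exactly when $w\in\Omega$ and $M(w)\ge1/2$.

**Lemma 5.9.** *With high probability, $P(\{h_c=1\}\setminus F)\le4\rho$, and every tile $T$ of class $c$ satisfies*
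$$P(T\cap U\cap\{h_c=0\})\le27\lambda .$$

*Proof.* Choose the sample sizes so that, with high probability, all uses of Lemmas 5.7 and 5.8 and all estimates succeed together. Consider the non-negative potential
$$\Phi(M)=\sum_{w\in\Omega\setminus F}P(w)\varphi(M(w))+\theta\sum_{w\in\Omega\cap U}P(w)\varphi(1-M(w)).$$
Initially $\Phi\le\theta\xi/2=\rho/2$. Since $\varphi'$ is 1-Lipschitz and $P$ has total mass at most one,
$$\Phi(M+\eta\alpha\beta)\le\Phi(M)-\eta\,\mathrm{cor}(\alpha,\beta)+\eta^2/2 .$$
Every update has correlation at least $\eta$, so it lowers $\Phi$ by at least $\eta^2/2$. There are at most $\rho/\eta^2$ updates, and the loop must end because of a low estimate.

Each false positive $w$ contributes at least $P(w)/8$ to $\Phi$. This proves the first claim.

When the loop ends, the last correlation is less than $2\eta=c_0\sigma/2$. By Lemma 5.8, every rectangle has correlation less than $\sigma$ with $G_M$.

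Let $T=(X\times Y)\cap E_c$ be a tile. Since $X\times Y\subseteq F$, the function $G_M$ is non-negative on this rectangle. It is at least $\theta/2$ on $T\cap U\cap\Omega\cap\{M<1/2\}$. That set therefore has mass less than $2\sigma/\theta=\lambda$. Lemma 5.7 bounds the part of $T\cap U$ outside $\Omega$ by $26\lambda$. ∎

**Lemma 5.10.** *Suppose that each recursive call takes time at most $Z\ge1$. Then COVER takes time at most $B^{O(d)}(|h|+Z)$, and its output satisfies the same size bound. Here $|h|$ denotes circuit size.*

*Proof.* All sample sizes, iteration counts and bit lengths are $B^{O(d)}$. The circuits for $\bar X$ and $\bar Y$ contain $B^{O(d)}$ copies of $h$ and of recursive clones.

We must check that successive updates do not multiply the circuit size. Keep one shared circuit for all the functions $\alpha_b(x)$ found so far, and another for all the $\beta_b(y)$. A new $\alpha$ needs the current score only at strings $(x,y_j)$ with $y_j$ fixed. There,
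$$M(x,y_j)=\eta\sum_b\alpha_b(x)\beta_b(y_j).$$
The values $\beta_b(y_j)$ are constants, and the values $\alpha_b(x)$ are already available. So is membership of $x$ in $\bar X$.

Each stored column therefore adds only $N+1$ clone evaluations, one copy of $h$, and $B^{O(d)}$ other gates. The same holds for rows. The size grows additively with each update. Training makes $B^{O(d)}$ recursive calls and evaluations of these circuits, which gives the time bound. ∎

### 5.5 Correctness and Termination

*Proof of Theorem 5.1.* Each recursive call has at most two thirds as many free positions as its caller. Thus $d\le1+8\log_{3/2}N$ throughout. In particular, $d+2\le B$.

**Correctness.** Suppose that the recursive calls and the invocations of COVER succeed. Consider the construction of one predictor. The invariant $P(U)\le\xi$ holds initially. By Lemmas 5.6 and 5.9, a phase leaves missed mass at most
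$$27m\lambda=27m\gamma\xi\le\xi/B .$$
The invariant is therefore preserved. After $d+2$ phases, false negatives have mass at most $B^{-d-2}$. False positives have mass at most
$$4m(d+2)\rho\le\tfrac4{27}B^{-d-1}.$$
Each predictor thus has error at most $B^{-d-1}$ when given the true earlier masks.

Now consider the first string on the true $\tau$-walk at which $H$ is wrong. All earlier masks were correct, so some predictor has erred on a true trace. There are at most $(N+1)(|A|+1)\le B$ predictors. A union bound shows that $H$ is a $(\tau,B^{-d})$-clone. The initial call has error at most $1/B\le\varepsilon$.

**Termination.** Every loop has a prescribed bound. By Lemma 5.10, each phase multiplies $|h|+Z$ by at most $B^{O(d)}$. A call therefore costs $B^{O(d^2)}Z$. There are $O(\log N)$ levels, each with $d=O(\log N)$, so the total time is $B^{O(\log^3N)}$.

**Confidence.** For the analysis of a call, replace any unsuccessful recursive output by a perfect clone. This preserves independence between recursive calls and makes the assumption of Section 5.4 true. The modified execution differs from the actual one only if a recursive call fails.

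By induction, the failure probability is at most $2^{-2B}$ times the prescribed bound on the total number of invocations of COVER. Rational random choices can be implemented by truncated rejection sampling, each with failure probability at most $2^{-2B}$. The total failure probability is therefore at most
$$B^{O(\log^3N)}\,2^{-2B}\le2^{-B}\le\delta,$$
since $N\le B$ and $B$ is sufficiently large. ∎

### 5.6 Comparing SPLICE with PL\*

The improvement over DFA learning can be exponential. Let
$$L=\{xx^{R}:x\in\{0,1\}^k\},$$
where $x^R$ is the reversal of $x$. This language has a grammar with $O(k)$ variables. With unit weights and $N=2k$, the walk chooses $x$ uniformly and is then forced to write $x^R$.

Suppose that the masks of a DFA's language have cloning error at most $1/2$. For at least half of all $x$, they force the continuation $x^R$. These strings must reach distinct states, so the DFA has at least $2^{k-1}$ states. SPLICE achieves any fixed error in time $k^{O(\log^3k)}$.

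## 6 Evaluation

We now prove guarantees for the metrics studied experimentally in [8].

### 6.1 Precision and Recall under Fuzzing

A *fuzzer* runs the walk and then uses its trace and fresh randomness to choose an output. It either returns a visited string whose mask contains $\dashv$, or gives up. Its *yield* $\pi$ is the probability that it returns a string when run on the true parser.

Let $L(H)$ contain the strings $w$ of length at most $N$ such that every $w_j$ lies in $H(w_{<j})$ and $\dashv\ \in H(w)$.

**Corollary 6.1.** *Let $H$ be an $\varepsilon$-clone, with $\varepsilon<\pi$. Conditional on the fuzzer returning a string, each of the following has probability at least $1-\varepsilon/\pi$:*

- *(recall) a string generated using the parser belongs to $L(H)$;*
- *(precision) a string generated using $H$ belongs to $L$.*

*Proof.* Use the coupling from Lemma 5.2. With some probability $\pi_0\ge\pi-\varepsilon$, the traces agree and both runs return the same string of $L\cap L(H)$. Each run returns a string with probability at most $\pi_0+\varepsilon$. Finally, $\pi_0/(\pi_0+\varepsilon)\ge1-\varepsilon/\pi$. ∎

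### 6.2 F1-Score

Precision and recall can instead be defined by counting strings. Suppose that $L_N=L\cap A^N$ is non-empty. A hypothesis $L'\subseteq A^N$ has precision $|L'\cap L_N|/|L'|$ and recall $|L'\cap L_N|/|L_N|$. Its F1-score is their harmonic mean. In this subsection, $P=P_{*^N}$.

**Definition 6.2 (Spread).** For $C\ge1$, the walk is *$(C,\varepsilon)$-spread* if at least a $1-\varepsilon$ fraction of the strings $w\in L_N$ satisfy $P(w)\ge1/(C|L_N|)$.

For example, consider balanced brackets of $k$ kinds, with $N$ even. Give opening brackets weight 1 and closing brackets weight $k$. Every balanced string has $P(w)\ge(4k)^{-N/2}$. The Catalan formula gives $|L_N|\ge(4k)^{N/2}/(N+1)^2$. Thus we may take $C=(N+1)^2$.

**Theorem 6.3.** *In the setting of Theorem 5.1, suppose that the walk is $(C,\varepsilon)$-spread for a given $C$. From prefix queries alone, with probability at least $1-\delta$, we can construct a circuit with counting precision at least $1-\varepsilon$ and counting recall at least $1-2\varepsilon$. The time bound is that of Theorem 5.1 with $\varepsilon$ replaced by $\varepsilon/C$.*

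*Proof.* For $t=2^{-j}$, where $0\le j\le\lceil\log(C|A|^N)\rceil$, put
$$X_t=\{w\in L_N:P(w)\ge t\}.$$
The number $t|X_t|$ is the expectation, under the walk, of a variable equal to $t/P(w)$ on $X_t$ and zero elsewhere. This variable lies in $[0,1]$. With failure probability at most $\delta/2$, estimate all these numbers to within $1/(16C)$. Choose the smallest $t$ whose estimate is at least $3/(16C)$.

Let $t^*$ be the largest candidate not exceeding $1/(C|L_N|)$. The spread condition gives $|X_{t^*}|\ge(1-\varepsilon)|L_N|$, and hence $t^*|X_{t^*}|\ge1/(4C)$. Our choice therefore exists and satisfies
$$t\le t^*,\qquad |X_t|\ge(1-\varepsilon)|L_N|,\qquad t|X_t|\ge1/(8C).$$

With failure probability at most $\delta/2$, construct an $\varepsilon/(8C)$-clone $H$. Return a circuit for
$$L'=\{w\in A^N:\ \dashv\ \in H(w),\ P^H(w)\ge t\}.$$
Every string in the symmetric difference of $L'$ and $X_t$ has an incorrect trace. Those in $X_t$ have $P$-mass at least $t$, and those in $L'$ have $P^H$-mass at least $t$. By Lemma 5.2,
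$$|X_t\setminus L'|,\ |L'\setminus X_t|\ \le\ \frac{\varepsilon}{8Ct}\ \le\ \varepsilon|X_t| .$$
Precision is thus at least $1-\varepsilon$, and recall is at least $(1-\varepsilon)^2$. ∎

The dependence on $C$ cannot be removed by using a different learner.

**Theorem 6.4.** *Let $k\ge1$, $C=2^k$ and $N=2k+2$. There is a family of languages with $O(k)$-variable CFGs and $(C,0)$-spread walks for which achieving F1-score at least $0.9$ with probability at least $1/2$ requires $C/2-1$ prefix queries in the worst case.*

*Proof.* Use unit weights. For $z\in\{0,1\}^k$, let
$$L^z=\{0,1\}^k0^{k+2}\ \cup\ z\{0,1\}^{k+2}.$$
This language has a grammar with $O(k)$ variables, and $4C\le|L^z|\le5C$. Every member has walk probability at least $1/(4C^2)$, so the spread condition holds.

An F1-score of $0.9$ requires precision and recall at least $9/11$. A successful hypothesis then contains at least $36C/11-C=25C/11$ strings beginning with $z$. It contains at most $1+10C/9$ strings beginning with any other block of length $k$. The hypothesis therefore determines $z$.

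Unless a query begins with $z$, its answer is the same as for $\{0,1\}^k0^{k+2}$. Fix the learner's randomness and consider its run on that language. Its first $q$ queries test at most $q$ values of $z$, and its output succeeds for at most one other value. For uniform $z$, its success probability is at most $(q+1)/C$. ∎

## 7 Discussion

### 7.1 Languages Checked by Two Parsers

Theorem 5.1 allows arbitrary ambiguity, and hence unions of polynomially many grammars. Intersection behaves differently.

We assume that there are pseudorandom functions $F_K:\{0,1\}^k\to\{0,1\}$ in $\mathrm{NC}^1$ that are secure against time $2^{k^a}$ for some $a>0$. The Naor–Reingold construction provides them under a subexponential decisional Diffie–Hellman assumption [20]. The following argument adapts the input-repetition reduction of Pitt and Warmuth [22].

**Proposition 7.1.** *Under this assumption, no quasi-polynomial-time algorithm clones intersections of two deterministic context-free languages, with $\varepsilon=1/4$ and $\delta=1/10$, from prefix queries to the intersection.*

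*Proof.* Barrington's theorem states that every $\mathrm{NC}^1$ function has a width-five branching program of polynomial length [4]. Insert dummy steps so that the program for $F_K$ reads its input in alternating forward and backward sweeps. For some polynomial $r=r(k)$, a polynomial-size DFA then computes $F_K(x)$ on input $(xx^R)^r$.

Consider
$$L_K=\{(xx^R)^rF_K(x):x\in\{0,1\}^k\}.$$
One deterministic pushdown automaton checks reversal for the block pairs $(1,2),(3,4),\dots$, and uses the DFA to check the final bit. A second checks the pairs $(2,3),(4,5),\dots$. Both have polynomial size, and their intersection is $L_K$.

Each prefix query to $L_K$ can be answered with at most one call to $F_K$. With unit weights and $N=2kr+1$, the walk chooses $x$ uniformly, after which every symbol is forced. The learner's output therefore predicts $F_K(x)$ on a fresh uniform $x$ with probability at least $(9/10)(3/4)>2/3$.

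For a truly random function, a learner making $q$ calls predicts with probability at most $1/2+q/2^k$. Running the learner up to its quasi-polynomial time bound would distinguish the two cases. ∎

### 7.2 Future Work

SPLICE is a theoretical algorithm, and its running time is far too large for practical use. Whether polynomial time is possible remains open here. Its output is also a circuit for a prescribed length bound. Producing a readable grammar with comparable guarantees would be useful for auditing parsers.

Finally, the guarantee in Theorem 5.1 concerns the behaviour that the walk reaches. Theorem 6.4 shows that some valid inputs cannot be found efficiently by any learner. It would be useful to know when adapting the symbol weights during learning can make the walk well spread.

## 8 Conclusion

A blackbox parser that answers prefix queries supplies enough information to reproduce its behaviour under prefix-guided fuzzing, for every context-free language and without examples. The reason is that the fuzzer's distribution is dominated by a product wherever the grammar permits fragments to be exchanged. SPLICE turns this property into a quasi-polynomial-time learner with provable precision and recall.
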